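# Algorithm Selection in Optimization: An Approximation Scheme and the Price of an Exact Time Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that randomized algorithms can be run repeatedly on a set of optimization problem instances, that all runs share one time limit $T$, and that only the best score on each instance counts. How close to an optimal sequential policy can one get in polynomial time? This is the MaxScore problem. We study it for known, finitely supported distributions that are independent across runs.

If $T$ must be met exactly, approximating the optimum within some absolute constant factor is PSPACE-hard, even with two algorithms and deterministic scores. If the limit may be extended to $(1+\varepsilon)T$, a policy that attains a $1-\varepsilon$ fraction of the optimum for $T$ can be computed in time $f(\varepsilon)$ times a fixed polynomial in the input length. This holds for any number of instances and algorithms, and for any dependence between the score and the runtime of a run. For unit runtimes no extension is needed.

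## 1 Introduction

Algorithm selection usually gives each problem instance its own time limit (Rice 1976). Shperberg, Shimony, and Yehezkel (2019) introduced MaxScore, in which the instances compete for a common limit. Their application was a competition where agent programs play game levels, levels may be replayed, and the best scores on the levels are added. We use the same vocabulary of agents and levels.

They showed that restricted versions are NP-hard. They also gave a dynamic program that is exponential in the number of levels and pseudo-polynomial in the time limit, and they noted that rounding runtimes carries no guarantee. Their experiments suggest that choosing the level matters greatly. This leaves the main question open: can near-optimal policies be computed efficiently when there are many levels?

Known approximation schemes for stochastic optimization do not settle it. They treat items that are used once, or systems whose state takes a constant number of values. A MaxScore policy keeps a state for every level, and returns to a level depending on its earlier luck there.

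For known distributions, the answer turns on an arbitrarily small fraction of the time limit. After stating the problem (Section 2), we show that an exact limit rules out an approximation scheme unless P = PSPACE (Section 3). We then give an approximation scheme for a limit extended by a factor $1+\varepsilon$ (Section 4). Its dependence on $\varepsilon$ is enormous, so it is a result about complexity rather than a practical method. Section 5 discusses related work, and the appendices contain the proofs of the two theorems.

## 2 Formal Problem Statement

An input consists of a set $I$ of levels, a set $A$ of agents, a time limit $T$, and a performance model. A *run* is a pair $r=(a,l)\in A\times I$. Executing it produces an *outcome* $(S,D)$, with score $S\ge0$ and runtime $D>0$.

A policy executes runs one at a time, choosing each from the outcomes seen so far. It may randomize, repeat runs, and stop. A run cannot be interrupted. A run that ends after the time limit earns nothing and ends the process.

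The *score* of a sequence of outcomes is the sum, over levels, of the best score on that level (zero if there is none). We write $\mathrm{OPT}(T)$ for the largest expected score of a policy with limit $T$.

### Performance Models

For every run, the input lists a finite joint distribution of $(S,D)$. All numbers are rational and written in binary. Different executions are independent, but $S$ and $D$ may be dependent within an execution. A run with a cutoff can therefore be represented as an additional agent.

A policy may execute exponentially many runs. We call it *efficient* if it is computed in polynomial time and makes each decision in expected polynomial time.

## 3 Analysis: Exact Time Limit

### Complexity: Restricted Versions

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that approximating $\mathrm{OPT}(T)$ within a factor $1-\gamma$ is PSPACE-hard. This holds even if $|A|=2$, all scores are deterministic, and each runtime takes at most three values. Unless PSPACE = BPP, efficient policies cannot guarantee $(1-\gamma)\mathrm{OPT}(T)$ on these inputs.*

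The proof (Appendix A) shows that one time limit can impose a separate deadline on every run. We add a valuable final run that is likely to end the process, and so is best executed last. Every other run gets a rare, very long runtime. If that run starts on time, the long runtime leaves room for the final run. If it starts late, no room is left. With deadlines at geometrically growing scales, the policy must then play a game against chance in a prescribed order.

The reduction uses an exponentially large $T$. It remains valid if each level may be run only once. Thus stochastic knapsack becomes PSPACE-hard to approximate when items come in pairs and at most one item of each pair may be inserted.

## 4 Analysis: Extended Time Limit

### Approximation Algorithm

**Theorem 2.** *There is a computable function $f$ with the following property. Given a MaxScore input of length $N$ and $\varepsilon\in(0,1)$, one can compute in time $f(\varepsilon)N^{O(1)}$ a policy whose expected score with limit $(1+\varepsilon)T$ is at least $(1-\varepsilon)\mathrm{OPT}(T)$. Each decision takes expected time $f(\varepsilon)N^{O(1)}$.*

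The proof is in Appendix B. The algorithm has three parts.

1. It tracks large scores by a random *color* of the level, rather than by the level itself. Large scores and long runtimes then drive a process with a bounded number of states.
2. It enumerates bounded-size trees, called *plans*. A plan prescribes aggregate statistics for the runs executed between branchings.
3. For each plan, a linear program finds a strategy for every level. That strategy reacts to the level's own scores and may revisit it throughout the plan.

The main difficulty is that an optimal policy coordinates the levels, whereas these strategies are independent. We show that an optimal policy induces a random plan, and we condition on one good plan. Conditioning conveys a bounded amount of information, which is spread over levels that each have very little influence. The levels can therefore be decoupled at negligible cost.

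### Short Runs

**Corollary 3.** *Suppose that all runtimes are at most $\varepsilon^3T$, or that all runtimes equal 1. Then a policy with expected score at least $(1-4\varepsilon)\mathrm{OPT}(T)$ under the exact limit $T$ can be computed in time $f'(\varepsilon)N^{O(1)}$, for a computable $f'$.*

*Proof.* Assume $\varepsilon<1/4$ and that runtimes are at most $\varepsilon^3T$. Follow an optimal policy, but independently with probability $2\varepsilon$ simulate each run instead of executing it.

Condition on the resulting sequence of outcomes. Among the runs that end by $T$ in this sequence, the executed ones have total runtime with mean at most $(1-2\varepsilon)T$ and variance at most $\varepsilon^3T^2$. By Chebyshev's inequality, this total exceeds $(1-\varepsilon)T$ with probability at most $\varepsilon$. Each level thus keeps its best score with probability at least $1-3\varepsilon$, so
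$$\mathrm{OPT}((1-\varepsilon)T)\ge(1-3\varepsilon)\mathrm{OPT}(T).$$
Now apply Theorem 2 to the limit $(1-\varepsilon)T$.

For unit runtimes, take $T$ to be an integer. The remaining case is $T<\varepsilon^{-3}$. Here Theorem 2 with accuracy $\varepsilon^3$ gives a limit below $T+1$, which permits no additional run. □

## 5 Discussion

With deterministic scores and one agent, MaxScore is the stochastic knapsack problem of Dean, Goemans, and Vondrák (2008). Bhalgat, Goel, and Khanna (2011) gave an approximation scheme for that problem with extra capacity. Li and Yuan (2013) extended it to correlated rewards and cancellation. Barak and Talgam-Cohen (2026) give recent results without extra capacity. Theorem 1 shows that extra capacity is necessary for an approximation scheme once there are two agents, unless P = PSPACE. It says nothing about one agent.

Fu, Li, and Xu (2018) gave a scheme for dynamic programs with a constant number of states, including adaptive maximization of a single maximum. Segev and Singla (2021) gave more efficient schemes for related probing problems. Our plans descend from the block-adaptive policies of this line of work. The additional step is to accommodate arbitrarily many levels, each with its own evolving state.

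For many levels, the earlier guarantees known to us are constant factors. With unit runtimes, adaptive submodularity gives $1-1/e$ for greedy expected improvement (Golovin and Krause 2011). With times written in unary, MaxScore is a bandit superprocess with multi-period actions, for which Ma (2018) obtains $1/12$.

Several tools are borrowed. The coloring is that of Alon, Yuster, and Zwick (1995). The observation that conditioning on a reasonably likely event barely disturbs independent coordinates is familiar from parallel repetition (Raz 1998). Papadimitriou et al. (2021) previously used stochastic satisfiability to prove that optimal online policies are hard to approximate, in the setting of matching.

Three questions remain. Our $f$ is of tower type, and its true growth is unknown. We do not determine the best constant factor under an exact limit. Finally, Theorem 2 does not cover unknown distributions, since its proof uses the fact that executing a run never changes that run's distribution.

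## Appendix A: Proof of Theorem 1

In stochastic satisfiability, the variables $x_1,\dots,x_n$ of a CNF formula are set in order. Some are chosen by a player and the others by fair coins. The value is the largest expected number of satisfied clauses. Condon et al. (1997) proved that for 3CNF formulas, approximating this value within some constant factor is PSPACE-hard.

With $m$ clauses the value is at least $m/2$, so an additive error of some constant times $m$ is also hard. We may assume at most two literals per clause. Indeed, Garey, Johnson, and Stockmeyer (1976) replace a three-literal clause by ten shorter clauses with one new variable. The best setting of that variable satisfies seven of them if the original clause holds, and six otherwise. Let the player choose the new variables last.

Hence there is a constant $\mu\in(0,1)$ such that estimating the value $V$ of a 2CNF formula within $\mu m$ is PSPACE-hard.

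### A game with deadlines

Let $w_i\ge1$ be the number of occurrences of $x_i$. Put
$$K=m+2,\qquad a_i=K^{3i},\qquad b_i=Ka_i,\qquad c_i=Kb_i.$$
There is a level for each clause, and there are two levels $z_i,z_i'$ for each variable. Stage $i$ has the following runs. For now, a run may only start strictly before its deadline.

| Run | Level | Score | Runtime | Deadline |
|---|---|---|---|---|
| Starter, if $x_i$ is random | $z_i$ | $2w_i$ | $a_i$ or $b_i$, equally likely | $a_i$ |
| First starter, if $x_i$ is chosen | $z_i$ | $2w_i$ | $a_i$ | $a_i$ |
| Second starter, if $x_i$ is chosen | $z_i$ | $3w_i$ | $b_i$ | $a_i$ |
| Positive run, for each clause $C\ni x_i$ | $C$ | $1$ | $a_i$ | $b_i$ |
| Bonus | $z_i'$ | $w_i$ | $c_i$ | $b_i$ |
| Negative run, for each clause $C\ni\neg x_i$ | $C$ | $1$ | $b_i$ | $c_i$ |

Each level has at most two runs, so two agents suffice. The scores of all runs sum to at most $Z=14m$.

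We claim that the value of this game is
$$V'=V+\sum_{x_i\text{ chosen}}3w_i+\sum_{x_i\text{ random}}\tfrac52w_i.\tag{1}$$
Read a starter runtime $a_i$ as "true" and $b_i$ as "false".

*Lower bound.* Follow an optimal player, and suppose stage $i$ begins before time $a_i$. Execute the appropriate starter. After "true", execute the positive runs and then the bonus, which starts before $(m+2)a_i=b_i$. After "false", execute the negative runs, which end before $(m+2)b_i=c_i$. In both cases the stage ends before $a_{i+1}$. This strategy earns $V'$.

*Upper bound.* Any run of stage $j$ takes the clock past all deadlines of earlier stages. Stages are therefore visited in order, and a starter can only be the first run of its stage. A satisfiability player can simulate the policy, using the coin of a random variable as its starter's runtime. If the starter of a chosen variable is skipped, the player sets it to true.

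Let $e_i$ be the score on $z_i$ and $z_i'$, plus the number of distinct stage-$i$ clause runs executed for a false literal. The policy's score is at most the number of satisfied clauses plus $\sum_i e_i$. There are three cases.

- The starter gives "true". The bonus and the negative runs exclude each other, so $e_i\le3w_i$.
- The starter gives "false". The bonus and the positive runs are unavailable. So $e_i\le3w_i$ for a chosen variable and $e_i\le2w_i$ for a random one.
- The starter is skipped. Then $e_i\le2w_i$.

Taking expectations proves (1).

### Removing the deadlines

Fix a constant $\eta\le\mu/56$ whose reciprocal is an integer. Put $V_0=Z/\eta$ and $T=2a_{n+1}+1$.

A run $r$ with score $s_r$ and deadline $d_r$ now has no deadline. Instead, with probability $s_r/V_0$ it *jumps*, taking time $T-d_r$. Otherwise it behaves as before. These probabilities sum to at most $\eta$ over all runs.

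Add one level with a *final run*. Its score is $V_0/\eta$, and its runtime is $1$ with probability $\eta$ and $T+1$ otherwise. Its expected score is $V_0$ whenever a unit of time remains.

All times are integers. A jump therefore leaves a unit of time exactly when the run started before its old deadline. Call the run *on time* in that case, and *late* otherwise. We show that
$$V_0+V'-\eta Z\ \le\ \mathrm{OPT}(T)\ \le\ V_0+V'+2\eta Z.\tag{2}$$

For the lower bound, follow the strategy above. Execute the final run at the end, or immediately after a jump. It always has time available, and a jump occurs with probability at most $\eta$.

For the upper bound, we may assume that no run is repeated, since a repetition earns nothing and can be simulated instead. The *first phase* ends with the first jump, or when the final run starts. Account for the score in three parts.

- On-time runs of the first phase earn at most $V'$ in expectation. A policy for the deadline game can simulate the jumps and the late runs itself. Its clock is then no later than the simulated clock.
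- Let $Y$ be the sum of the scores of late runs started in the first phase. The phase ends in a late jump with probability exactly $E[Y]/V_0$, and the final level is then lost. These late runs and the final level together earn at most $E[Y]+V_0(1-E[Y]/V_0)=V_0$.
- Any other score requires a jump or a completed final run. This has probability at most $2\eta$, and yields at most $Z$.

This proves (2).

Take $\gamma=\eta^2/2$. Since $\mathrm{OPT}(T)\le2Z/\eta$, an estimate of $\mathrm{OPT}(T)$ with relative error $2\gamma$ determines $V$, by (1) and (2), within $4\eta Z\le\mu m$. This proves the first assertion.

Every execution takes more than $T/2$ with probability at least $\eta/Z$. Every policy therefore executes $O(m)$ runs in expectation. Scores are $O(m)$ and $\mathrm{OPT}(T)\ge V_0$. So simulation estimates the value of an efficient policy within $\gamma\,\mathrm{OPT}(T)$ in randomized polynomial time, which proves the second assertion. □

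## Appendix B: Proof of Theorem 2

We obtain limit $(1+4\varepsilon)T$ and ratio $1-O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

Assume that $H=1/\varepsilon\ge10$ is an integer, and put $\theta=\varepsilon^3$. Scale time so that $T=1$, and write $\mathrm{OPT}=\mathrm{OPT}(1)$. Replace every outcome with $D>1$ by $(0,2)$. This does not change OPT, and our policy will stop after such an outcome.

We may assume $\mathrm{OPT}>0$. It lies between the largest expected score of one run and the sum of the largest scores of the levels. Hence one of polynomially many powers of two, $W$, satisfies $W/2<\mathrm{OPT}\le W$. The algorithm tries them all and measures scores in units of $W$. Lemmas 4, 7 and 8 assume the correct $W$. The other lemmas hold for every guess.

We use constants
$$\varepsilon,\ \delta,\ \beta,\ \alpha,\ \eta,\ \rho,\ \kappa,$$
all reciprocals of integers. Each of the last five is chosen sufficiently small, as a computable function of the constants before it. None depends on the input. In particular, $\kappa=\kappa(\delta)\le\varepsilon\delta$. Put $\delta_0=\varepsilon$ and $\delta_{i+1}=\kappa(\delta_i)$. The algorithm tries $\delta=\delta_0,\dots,\delta_{H-1}$.

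We repeatedly use the following *restart property*. After any history, the rest of a policy is itself a policy with limit at most 1. So if $\mathrm{OPT}\le1$, the outcomes it completes afterwards have, on their own, expected score at most 1.

### A surrogate score

Let $M$ be the least power of two with $M\ge1/(\varepsilon\delta)$. Color the levels with $M$ colors, using a pairwise independent family of size polynomial in $|I|$ and $M$. The algorithm tries every member of the family.

For a score $S$, define $\bar S$ as follows:

- $\bar S=0$ if $S<\delta$;
- $\bar S$ is $S$ rounded down to a multiple of $\varepsilon\delta$ if $\delta\le S<H$;
- $\bar S=S$ if $S\ge H$.

The *core state* $y$ has one entry per color, initially zero. An outcome on a level of color $j$ *raises* $y$ if $\min(\bar S,H)>y_j$. It then has *gain* $\bar S-y_j$, and $y_j$ becomes $\min(\bar S,H)$. Other outcomes have gain zero.

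Call a score *small* if it is at most $\kappa$. Let $x_l$ be the best small score on level $l$, and define
$$F=\sum_l x_l+\text{total gain}.$$

From any state, a sequence of outcomes increases $F$ by at most $1+\varepsilon$ times the score of that sequence alone. Indeed, the gains of a color telescope to at most the best score of one of its levels. If they are positive, that score is at least $\delta\ge\kappa/\varepsilon$.

**Lemma 4.** *For some $\delta_i$ and some coloring, an optimal deterministic policy has $E[F]\ge\mathrm{OPT}-5\varepsilon$.*

*Proof.* Let $X_l$ be the final best score on $l$. The intervals $(\delta_{i+1},\delta_i)$ are disjoint. So for some $i$, levels with $\kappa<X_l<\delta$ contribute at most $\varepsilon$ in expectation. Levels with $X_l\le\kappa$ count fully in $F$.

Call a level *large* if $X_l\ge\delta$. Consider a large level that shares its color with no other large level. It counts fully, apart from rounding and from improvements made after a score of at least $H$. Rounding loses at most $\varepsilon$ in total. A score of at least $H$ occurs with probability at most $\varepsilon$, so by the restart property the later improvements also lose at most $\varepsilon$.

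Averaged over colorings, the loss from shared colors is at most
$$\frac1M\,E\sum_l X_l\cdot\#\{l'\ne l: X_{l'}\ge\delta\}.$$
Split $X_l$ into the improvements made by individual runs. Pair each improvement with the moment at which $l'$ first reaches $\delta$. After any history, the expected further improvement is at most 1, and the expected number of further levels reaching $\delta$ is at most $1/\delta$. The pairs in each of the two temporal orders thus contribute at most $1/\delta$. The loss is at most $2/(\delta M)\le2\varepsilon$. □

### Signatures and plans

In core state $y$, an outcome is an *event* if it raises $y$ or has $D>\theta$. Otherwise it is *ordinary*. Put
$$n=2/\theta+MH/(\varepsilon\delta).$$
A policy with limit 1 sees at most $n$ events, including a possible unfinished run.

The *type* of an event is $(y',\tau)$. Here $y'$ is the new core state, and $\tau$ is $D$ rounded down to a multiple of $\theta/n$. Let $\mathcal E$ be the set of types, whose size is bounded in terms of $\varepsilon$ and $\delta$.

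Given $y$ and a *clock value* $c$, the *signature* of a run is the vector with these $k=|\mathcal E|+2$ coordinates:

- the probability $p(e)$ of each event type $e$;
- $t=E[D\mid\text{ordinary}]$, or zero if no outcome is ordinary;
- $g=E[\text{gain}\cdot\mathbf 1(D\le1+\varepsilon-c)]$.

Write $p=\sum_e p(e)$. The *load* of a nonnegative vector is the sum of its coordinates. Every run has positive load. Put
$$\Lambda=(2n+2)/\varepsilon,\qquad L=2\Lambda,\qquad d=L/\beta+n+1.$$

A *plan* is a rooted tree. The children of a node have distinct labels in $\mathcal E\cup\{\emptyset\}$, and any of them may be absent. A node $v$ carries the following nonnegative data:

- a *list* of at most $1/\eta$ vectors on the grid $\alpha\eta$, each with event probabilities summing to at most 1;
- a *bulk* vector on the grid $\alpha$;
- a number $U_v\le2H$ on the grid $\alpha$.

Let $\sigma_v$ be the sum of the list and the bulk, with coordinates $P_v(e)$, $t_v$ and $G_v$.

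Each node also has a state $(y_v,c_v)$. The root has state $(0,0)$. The $\emptyset$-child of $v$ has state $(y_v,c_v+t_v)$, and the child labeled $(y',\tau)$ has state $(y',c_v+\tau)$. Signatures at $v$ are computed in its state. We require:

1. Every path has at most $d$ nodes and at most $n$ event edges, and $c_v\le1+\varepsilon$ at every node.
2. The vectors $\sigma_v$ on any path have total load at most $L$.
3. Apart from its last listed vector, if any, each $\sigma_v$ has load at most $2\beta$.

A plan has at most $k^d$ nodes. The number of plans is at most a constant $\Omega$, determined by the constants up to $\eta$.

The *nominal walk* starts at the root. From $v$ it takes edge $e$ with probability $P_v(e)/(1+3\beta)$, and otherwise takes $\emptyset$. It ends on choosing an absent child. Let $q(v)$ be its probability of reaching $v$.

Let $R_v$ be the increment at $v$ of $\min(2H,\sum_u(G_u+U_u))$, where the sum runs along the path from the root. The *value* of the plan is
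$$\mathrm{val}=\sum_v q(v)R_v\le2H.$$

A *filling* of $v$ is a sequence of runs with two properties. Its signatures sum to $\sigma_v$ within $4\alpha$ in each coordinate, and all its runs except the last have total load at most $3\beta$. Given fillings of all nodes, the *actual walk* executes the filling at its current node. It follows the type of the first event, or $\emptyset$ if there is none.

**Lemma 5.** *For any fillings, the two walks can be coupled to differ with probability at most $\varepsilon/H$.*

*Proof.* Let $P'(e)$ be the sum of $p(e)$ over the filling of $v$. The first event has type $e$ with probability between $(1-3\beta)P'(e)$ and $P'(e)$. The transition laws at $v$ therefore have total variation distance at most $6\beta\,\mathrm{load}(\sigma_v)+8k\alpha$. Along any path this sums to at most $6\beta L+8dk\alpha\le\varepsilon/H$. □

### The linear program

Fix a plan. A *local strategy* for level $l$ moves down the tree, carrying the best small score $x$ that it has drawn, initially zero. At node $v$ it repeatedly does one of two things.

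- It picks a run on $l$ whose load $\lambda$ is at most $\rho$. It draws an outcome conditioned on being ordinary and updates $x$. It then *retires* permanently with probability $\lambda/\rho$.
- It *passes*, and continues separately at each child of $v$.

Its choices may be randomized and may depend on its own past along the path.

Let $w_{l,v}$ be the total load of its runs at $v$, plus the increase of $x$ at $v$. Then
$$E[w_{l,v}^2]\le4\rho\,E[w_{l,v}].\tag{3}$$
To see this, let $\lambda_1,\lambda_2,\dots$ be the loads and $Y$ their sum. Once run $i$ is chosen, the conditional expectation of $\sum_{j\ge i}\lambda_j$ is $\rho$ times a retirement probability, and hence at most $\rho$. Since $Y^2\le2\sum_i\lambda_i\sum_{j\ge i}\lambda_j$, we get $E[Y^2]\le2\rho E[Y]$. The increase of $x$ is at most $\kappa\le\rho$, and (3) follows. The argument also applies if the choices use outside information, provided the retirement coins are fresh.

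For each level, let $\phi(v,x,r)$ be the expected number of uses of $r$ in state $(v,x)$. Let $o(v,x)$ be the probability of passing in that state. These nonnegative variables satisfy
$$o(v,x)+\sum_r\phi(v,x,r)=o(\mathrm{parent}(v),x)+\sum_{x',r}\phi(v,x',r)\Big(1-\frac{\lambda_v(r)}{\rho}\Big)\Pr[x'\to x\mid r,v].$$
At the root, the parent term is a unit mass at $x=0$.

Conversely, any nonnegative solution is realized by choosing actions in proportion to these variables. The resulting chain is transient, because every run has a positive retirement probability. Its expected visit counts are therefore the unique solution of its flow equations.

Add a variable $u(v,r)\ge0$ for each run of load at most $\eta$ at $v$. It is the expected number of *filler* executions of $r$, whose small scores we ignore. Impose two linear conditions at every node:

- the expected total signature of local and filler runs is within $2\alpha$ of the bulk in each coordinate;
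- the expected total increase of the local values $x$ is within $2\alpha$ of $U_v$.

The plan is *feasible* if this program has a solution and every listed vector is the rounded-down signature of some run. Feasibility can be decided in polynomial time.

### From a feasible plan to a policy

**Lemma 6.** *A feasible plan yields an efficient policy with expected score at least $(1-5\varepsilon)\mathrm{val}-3\varepsilon$ under the limit $1+4\varepsilon$.*

*Proof.* For the analysis, draw a *script* for the whole tree in advance. At each node it contains, in order:

1. the runs of the local strategies, which are independent across levels;
2. each filler $r$, repeated $\lfloor u(v,r)\rfloor$ times, and once more independently with probability equal to the fractional part;
3. one run matching each listed vector.

Every scripted run is given an outcome conditioned on being ordinary, where one exists.

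The policy executes the script at its current node until the first event, and moves as in the actual walk. We couple each real outcome with the script: it is an event with probability $p$, and otherwise it is the scripted outcome.

This can be implemented online. An ordinary real outcome serves as the scripted one. After an event, the policy simulates the unfinished local strategies to the end of the node. Their exit states can be sampled efficiently by solving the equations of an absorbing Markov chain.

*Concentration.* Call the script *good* if, at every node, the bulk coordinates and the total small-score increase are within $\alpha$ of their means. By (3), independence, and the bound $\eta$ on filler loads, each of these variances is $O(H\eta)$. There are at most $(k+1)k^d$ such quantities. As $\eta$ is chosen after $\alpha$, Chebyshev's inequality shows that the script is good with probability at least $1-\varepsilon$.

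The *front* of a node consists of all its runs except the last listed one. In a good script every front has load at most $3\beta$, and the runs at every node form a filling.

*Time.* Fix $v$. Consider all runs at ancestors left through $\emptyset$, together with the fronts of the other ancestors and of $v$. Let $\tau_v$ be the sum of the rounded event times on the path to $v$. The $t$-coordinates of these runs sum to at most
$$c_v-\tau_v+4\alpha d+3\beta(n+1)\le c_v-\tau_v+\varepsilon.$$
This holds in every good script, and also in expectation.

The differences $D-t$ of the scripted outcomes are martingale differences, and $D\le\theta$. Their sum has variance at most $2\theta$, so it exceeds $\varepsilon$ with probability at most $2\varepsilon$. Call $v$ *timely* if the script is good and this sum is at most $\varepsilon$. Each node is timely with probability at least $1-3\varepsilon$.

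Rounding the event times loses at most $\theta$ on a path. So at a timely node that is reached, every executed run starts by $c_v+3\varepsilon$. Ordinary outcomes in the front, and all outcomes counted in $g$, then end by $1+4\varepsilon$.

*Score.* Condition on the script and on reaching a timely node $v$. With probability at least $1-3\beta$, the front has no event. Each run is therefore executed with at least this probability. With at least this probability, all scripted local outcomes at $v$ are real.

Increments of a local value $x$ made by real outcomes sum to at most the real best small score on that level. We may thus credit $v$ with an expected contribution to $F$ of at least $(1-3\beta)R_v-7\alpha$.

The numbers $R_v$ sum to at most $2H$ on a path. Apply Lemma 5 to each good script, and then average over scripts. This gives
$$E[F]\ge(1-3\beta)\big((1-3\varepsilon)\mathrm{val}-2\varepsilon\big)-7\alpha d\ge(1-4\varepsilon)\mathrm{val}-3\varepsilon.$$
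The true score is at least $F/(1+\varepsilon)$. □

### From an optimal policy to a random plan

Take the policy and the choices of Lemma 4. Let $X$ be $\sum_l x_l$ plus, for each run started, the conditional expectation of its gain, counted only if the run ends by time 1. At termination, $E[X]=E[F]\le2$.

Stop the policy as soon as one of the following holds:

- $X\ge H$;
- the sum of $p+t$ over its runs is at least $\Lambda$;
- the sum $\Delta$ of $t-D$ over its ordinary outcomes is at least $\varepsilon$.

The first condition has probability at most $2\varepsilon$.

For the second, the expected sum of $p$ is at most $n$. The expected sum of $t$ is at most $1+\theta$ over ordinary outcomes and at most $n\theta$ over events. Markov's inequality bounds the probability by $\varepsilon$.

For the third, $\Delta$ is a martingale with final second moment at most $\theta(1+\theta)$. Doob's inequality bounds the probability by $2\varepsilon$.

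By the restart property, stopping loses at most $10\varepsilon$ of $E[F]$. The stopped policy $\pi$ therefore satisfies
$$E[X]\ge\mathrm{OPT}-15\varepsilon,\qquad X\le H+2\le2H.$$
The second bound uses the fact that one run has expected gain at most $\mathrm{OPT}\le1$.

We now build a random plan from the top down. Each node $v$ has a history $h_v$ of $\pi$, which is empty at the root.

**The epoch.** Simulate $\pi$ from $h_v$, drawing all outcomes conditioned on being ordinary. Continue until $\pi$ stops or the total load exceeds $\beta$. Call the resulting runs $r_1,\dots,r_s$ the *epoch* of $v$. A run with $p=1$ is necessarily last and needs no outcome.

**The data.** List, in order, the signatures of runs with load above $\eta$, rounded down to the grid $\alpha\eta$. The bulk is the sum of the other signatures, rounded down to the grid $\alpha$.

An unlisted run is *local* if its load is at most $\rho$ and its level has not retired. Otherwise it is a filler. After a local run of load $\lambda$, retire its level with probability $\lambda/\rho$.

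Each level carries its retirement status and its best local small score down the tree, always using complete epochs. Let $U_v$ be the total increase of these scores at $v$, rounded down to the grid $\alpha$. Retirement coins affect neither the histories nor the epochs.

**The children.** The $\emptyset$-child extends $h_v$ by the whole epoch. For the child $e$, choose an index $i$ with probability proportional to
$$p_{r_i}(e)\prod_{j<i}(1-p_{r_j}).$$
Extend $h_v$ by the first $i-1$ outcomes, followed by an outcome of $r_i$ conditioned on type $e$.

Omit a child if its transition has probability zero, or if $\pi$ has ended at its history. Also omit it if the $g$-coordinates in the epochs of its ancestors sum to at least $2H$.

**Lemma 7.** *This construction always gives a plan, and $E[\mathrm{val}]\ge\mathrm{OPT}-19\varepsilon$.*

*Proof.* All rounding is downward, and $\Delta<\varepsilon$ at $h_v$. Hence
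$$c_v\le(\text{time elapsed in }h_v)+\varepsilon\le1+\varepsilon.\tag{4}$$

Consider a path ending at $v$. It has at most $n$ event edges. The runs in $h_v$ have total $p+t$ below $\Lambda$. The epochs left through events, and the epoch of $v$, add at most $3(n+1)$. The $g$-coordinates total at most $2H+2$. The path thus has load at most $L$.

Every $\emptyset$-edge leaves an epoch of load above $\beta$, so the path has at most $d$ nodes. All runs of an epoch except the last have total load at most $\beta$. This gives requirement 3 and the bound on the list length. Finally, $\sum_l x_l<H$ before the last run of an epoch, so the local scores increase by at most $H+\kappa$ at a node. We have a plan, and its epochs are fillings.

Draw the construction, and then draw the actual walk for these fillings. The histories along the walk have exactly the law of $\pi$. If the walk leaves the tree before $\pi$ ends, let $\pi$ continue.

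In that case the $G_v$ on the walk sum to at least $2H-2\alpha d\ge X-2\alpha d$. Otherwise, (4) shows that each run's $g$-coordinate is at least the expected gain credited to it in $X$. Moreover, a level's best local score is at least $x_l$, unless $x_l$ came from an event, a run of load above $\rho$, or a retired level.

There are at most $n$ events and at most $L/\rho$ runs of load above $\rho$. The walk is independent of the retirement coins, so the expected number of retired levels is at most $L/\rho$. Therefore, along the actual walk,
$$E\sum_vR_v\ge E[X]-\kappa(n+2L/\rho)-3\alpha d\ge E[X]-2\varepsilon.$$
By Lemma 5, passing to the nominal walk loses at most $2\varepsilon$ more. □

### Decoupling the levels

**Lemma 8.** *Every plan that the construction produces with probability at least $p_0=\varepsilon/(2H\Omega)$ is feasible.*

*Proof.* Fix such a plan. Let $\mathbb P_0$ be the law of the construction, and let $\mathbb P$ be that law conditioned on producing the plan. Then
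$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\ln(1/p_0).$$
Matching runs exist for all listed vectors, since the plan occurs. Let $u(v,r)$ be the expected number of filler executions of $r$ at $v$ under $\mathbb P$.

The *record* of a level along a path consists of its local runs, their outcomes, its retirement coins, and its passes. Define a local strategy that chooses its next action with the $\mathbb P$-conditional probability given its record so far. On records of probability zero, it passes. Its outcomes and coins are drawn from their true, unconditioned laws, as the definition of a local strategy requires.

Fix a node $v$. Let $\mathbb P_l$ be the law under $\mathbb P$ of level $l$'s record along the path through $v$, up to the end of $v$. Let $\mathbb Q_l$ be its law under this strategy. We claim that
$$\sum_l\mathrm{KL}(\mathbb P_l\,\|\,\mathbb Q_l)\le\ln(1/p_0).\tag{5}$$

The two laws use the same conditional probabilities for actions. By the chain rule, only the draws of outcomes and coins contribute to their divergence. Each contribution compares the $\mathbb P$-law of a draw, given the level's record and chosen run, with its true law.

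By convexity of relative entropy, this contribution can only increase if we condition instead on the entire past of the construction. The resulting terms occur in the chain-rule expansion of $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)$. Different levels use different draws, and all other terms of that expansion are nonnegative. This proves (5).

Write $w_l=w_{l,v}$, and set it to zero if the construction omits $v$. The construction always has $\sum_l w_l\le2H$. Applying (3) under $\mathbb P_0$ gives
$$\sum_lE_{\mathbb P_l}[w_l^2]\le8H\rho/p_0.$$
Put $m=\sum_lE_{\mathbb Q_l}[w_l]$, which is finite. By (3), $\sum_lE_{\mathbb Q_l}[w_l^2]\le4\rho m$.

For any laws $P,Q$ and any function $\psi$, Cauchy–Schwarz and the inequality $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$ give
$$|E_P\psi-E_Q\psi|\le\sqrt{\mathrm{KL}(P\|Q)}\,\sqrt{2E_P\psi^2+2E_Q\psi^2}.$$
Apply this to functions $0\le\psi_l\le w_l$ of the records. Summing over levels, with (5) and Cauchy–Schwarz again,
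$$\Big|\sum_lE_{\mathbb P_l}\psi_l-\sum_lE_{\mathbb Q_l}\psi_l\Big|\le\sqrt{\rho\,\ln(1/p_0)\,(16H/p_0+8m)}.\tag{6}$$

The constant $p_0$ is fixed before $\rho$. For sufficiently small $\rho$, taking $\psi_l=w_l$ in (6) forces $m\le3H$. The right side of (6) is then at most $\alpha$.

Now let $\psi_l$ be any coordinate of the level's total local signature at $v$, or its small-score increase at $v$. Under $\mathbb P$, the corresponding totals, including fillers, are always within $\alpha$ of the plan's data. By (6), the local strategies and the numbers $u(v,r)$ meet the plan's data within $2\alpha$ in expectation. The linear program is therefore feasible. □

### Completing the proof

Plans of probability below $p_0$ contribute at most $2H\Omega p_0=\varepsilon$ to $E[\mathrm{val}]$. By Lemmas 7 and 8, the correct guesses thus admit a feasible plan with $\mathrm{val}\ge\mathrm{OPT}-20\varepsilon$.

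The algorithm enumerates $W$, $\delta$, the coloring and the plan, and tests each plan for feasibility. It returns the policy of Lemma 6 with the largest guarantee
$$W\big((1-5\varepsilon)\mathrm{val}-3\varepsilon\big).$$
That guarantee is valid for every guess. For the correct guesses it is at least $(1-O(\varepsilon))\mathrm{OPT}(T)$ in the original units.

The number of linear programs, their sizes, and the expected work per decision are all bounded by $f(\varepsilon)N^{O(1)}$. □
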